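# The Price of Nesting in Distribution-free Inventory Risk Pooling

Claude

*Autonomous unpublished manuscript*

The distributionally robust multi-location newsvendor problem is easier to handle when fulfillment costs are nested, so general networks are often replaced by nested ones. We ask how much this replacement must lose. The *price of nesting* is the factor by which the best nested structure that understates no shipping cost overstates the minmax cost. We study it for $n$ locations with metric shipping costs, known mean and covariance, and a net underage cost at least as large as the overage cost. If demand may be negative, the worst-case price is $\Theta(\sqrt{\log n})$ for uncorrelated demands, and a planar grid attains it. For correlated demands it is $\Theta(\log n)$, provided the underage-to-overage ratio is polynomial in $n$. If demand is nonnegative with coefficients of variation at most 2, the two cases separate much further. The uncorrelated price lies between the orders $\sqrt{\log n}$ and $\sqrt{\log n\log\log n}$, while the correlated price is $\Theta(n)$, even on a line. For uncorrelated demands, the upper bounds are achieved by a greedy clustering and a closed-form inventory rule.

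Key words: risk pooling, distribution-free optimization, nested fulfillment, tree metrics

---

## 1. Introduction

A retailer that can ship from any warehouse to any region should plan its safety stock for the network as a whole. Govindarajan, Sinha and Uichanco (2019), henceforth GSU, show how to do so when only the mean and covariance of demand are known. Their method relies on *nested* fulfillment costs. Locations are grouped into zones, zones are grouped into larger zones, and the cost of a shipment depends only on the smallest zone containing both of its ends. The recourse cost then has an explicit formula.

Real networks are not nested, so GSU first approximate the network by clustering. In experiments with ten locations and several fixed distributions, this changes the expected fulfillment cost by less than 3%. They also note a resemblance to random tree approximations of metrics, which stretch distances by $O(\log n)$ in expectation.

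The resemblance does not give a guarantee. A random tree is accurate for a demand distribution fixed in advance. In the minmax model, the adversary chooses the distribution after seeing the zones, and can try to concentrate imbalance along their boundaries. Only the moment constraints stand in its way. Some loss arises even before the adversary adapts.

**Example 1.** Place $n$ locations on a line at unit spacing, and let overage and underage be expensive. For each pair of neighbors, an independent fair coin moves one unit of demand from one of them to the other. Short shipments undo these moves at a cost below $n$. A nested structure, however, needs at least $n/(t+1)$ zones to cover the line with zones of diameter at most $t$. Each zone has imbalance crossing its boundary. Summing over $t$ gives a cost of order $n\log n$, whichever zones are chosen (Appendix A.5).

In this paper, we ask how well the *best* nested structure approximates the minmax cost. We consider conservative structures, which understate no shipping cost and therefore yield valid cost guarantees. We call the smallest achievable ratio of nested to true minmax cost the *price of nesting*. Table 1 summarizes our answer.

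| | Unrestricted demand | Nonnegative demand, coefficients of variation at most 2 |
|---|---|---|
| Uncorrelated | $\Theta(\sqrt{\log n})$ | $\Omega(\sqrt{\log n})$ and $O(\sqrt{\log n\log\log n})$ |
| Correlated | $\Theta(\log n)$, if $b/h\le n^{O(1)}$ | $\Theta(n)$ |

**Table 1** Worst-case price of nesting for metric costs, overage cost $h$ and net underage cost $b\ge h$.

### Main Results and Contributions

1. For uncorrelated demands, we show that one deterministic hierarchy beats the logarithmic factor of random trees in every metric (Theorem 1). Its price is $O(\sqrt{\log n})$ if demand is unrestricted, or nonnegative with coefficients of variation $O(1/\sqrt{\log n})$. The planar grid shows that this order is optimal (Proposition 1). When the coefficients of variation are merely bounded, our bounds differ by a factor $\sqrt{\log\log n}$, which we have not closed.
2. For arbitrary covariance and unrestricted demand, we prove a price of $O(\log n+\sqrt{\log n\log(b/h)})$ (Theorem 2). Random trees can thus be used against this adversary, if the safety stock is suitably inflated.
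3. For arbitrary covariance and nonnegative demand, which is the main model of GSU, the worst-case price is $\Theta(n)$ (Theorem 3). This holds on a line, with $b=h$, a positive definite covariance matrix, and coefficients of variation at most $\sqrt3$.
4. For uncorrelated demands with bounded coefficients of variation, restricting the structure to a fixed number $L\geq2$ of levels makes the worst-case price $\Theta(n^{1/(2L-2)})$ (Proposition 2).

### 1.1. Literature Review

Scarf (1958) solved the distribution-free problem for one location, and Eppen (1979) quantified pooling under normal demand. GSU combined these settings and introduced nested structures. Fafe and Goyal (2026) give a heuristic for general metrics when the distribution is known.

The closest work with guarantees is Foussoul and Goyal (2024). For uncorrelated nonnegative demands with bounded coefficients of variation, they obtain inventory levels within $O(\log^4 n)$ of optimal in general metrics, and within $O(\log n)$ in Euclidean spaces of fixed dimension. Theorem 1 improves both factors to $O(\sqrt{\log n\log\log n})$ when fulfillment takes place after all demand is observed. They also treat sequential arrivals, which we do not, and their clusters depend only on distances, whereas ours use variances. They remark that randomized embeddings do not apply to the robust objective. Theorems 2 and 3 show that the extent of this obstacle depends on the support.

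Bartal (1998) and Fakcharoenphol et al. (2004) developed random tree approximations, and Charikar (2002) applied such approximations to transportation costs. A single tree can stretch some distance by $\Omega(n)$ (Rabinovich and Raz 1998). Theorem 3 shows that two moments leave the adversary enough freedom to exploit such a stretch. In planar random matching, hierarchical bounds of the kind in Dudley (1969) exceed the true order, found by Ajtai et al. (1984), by $\sqrt{\log n}$. Proposition 1 adapts this known gap, using the spectral argument of Bobkov and Ledoux (2021). Our contribution is the converse for all metrics, variances and cost ratios $b/h\ge1$. To our knowledge, the price of nesting has not been studied before.

Several of our tools are borrowed. Clustering greedily by weight is familiar from facility location (e.g., Mettu and Plaxton 2003). We construct correlated signs with the sine transform of Krivine (1979). Lower bounds from rare demand surges, and the reduction to nonnegative safety stock, appear in other forms in Foussoul and Goyal (2024). Enforcing combinatorial constraints through second moments is standard in completely positive programming (Burer 2009).

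### 1.2. Preliminaries

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and let $x^+=\max(x,0)$. The vector of ones is $\mathbf e$, and the $i$th unit vector is $\delta_i$. For a vector $x$ and a set $C$, we write $x(C)=\sum_{i\in C}x_i$. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$. We do not optimize constants.

## 2. The General Model

The firm stocks $y\ge0$ and then observes the demand vector $D$. Serving a unit of demand at $j$ from $i$ costs $s_0+r_{ij}$, where $s_0\ge0$ and $r$ is a metric of diameter $\Delta$. A leftover unit costs $h>0$, and an unmet unit costs $p$. Let $b=p-s_0$ and $P=b+h$. Throughout, we assume that $b\ge h$ and $\Delta\le P$.

By the triangle inequality, relaying a shipment never helps. The total cost is therefore $s_0\mathbf e^\top D+c_r(D-y)$, where

$$c_r(x)=\min_{u,v,t\ge0}\Big\{h\,\mathbf e^\top u+b\,\mathbf e^\top v+\sum_{i,j}r_{ij}t_{ij}\ :\ x=v-u+\sum_{i,j}t_{ij}(\delta_j-\delta_i)\Big\}.\tag{1}$$

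We use (1) also when demand may be negative. Linear programming duality gives

$$c_r(x)=\max_{\lambda\in\Lambda_r}\lambda^\top x,\qquad \Lambda_r=\{\lambda\in[-h,b]^n:\ |\lambda_i-\lambda_j|\le r_{ij}\ \ \forall i,j\}.\tag{2}$$

In particular, $c_r$ is nonnegative, convex and subadditive.

Let $\mathcal F$ be the set of distributions on $\Re^n$ with mean $m\ge0$ and covariance $\Sigma\ne0$. Let $\mathcal F_{\ge0}$ consist of those with nonnegative support, and assume that it is nonempty whenever it is used. For either set, define

$$V(r)=\inf_{y\ge0}\ \sup_f\ \mathbb E_f\,c_r(D-y).$$

This is the minmax cost less the constant $s_0\mathbf e^\top m$. Our upper bounds on cost ratios remain valid if the constant is added back. Our lower bounds apply to the total cost when $s_0=0$.

A nested structure corresponds to an ultrametric $\hat r$, that is, a metric with $\hat r_{ij}\le\max(\hat r_{ik},\hat r_{kj})$ for all $i,j,k$. For each $t\ge0$, the relation $\hat r_{ij}\le t$ partitions $[n]$ into a family $\mathcal Z_t$ of zones. When $\hat r\le P$, Equation (15) of GSU reads

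$$c_{\hat r}(x)=-h\,\mathbf e^\top x+\int_0^P\sum_{C\in\mathcal Z_t}x(C)^+\,dt.\tag{3}$$

We call $\hat r$ *conservative* if $r\le\hat r\le P$. The *price of nesting* of an instance is

$$\Pi=\inf\{V(\hat r)/V(r):\ \hat r\text{ is a conservative ultrametric}\}.$$

A conservative structure satisfies $c_r\le c_{\hat r}$. Its optimal inventory is therefore within a factor $V(\hat r)/V(r)$ of optimal in the true network. Our lower bounds concern the cost guarantee, and do not assert that the resulting inventory is poor. They also do not cover structures that understate some costs, such as those produced by the average-linkage rule of GSU.

We repeatedly use Scarf's inequality. If $X$ has mean zero and variance $\sigma^2>0$, and $z\ge0$, then

$$\mathbb E(X-z)^+\le\tfrac12\big(\sqrt{\sigma^2+z^2}-z\big)\le\frac{\sigma^2}{2(z+\sigma)}.\tag{4}$$

Section 3 treats uncorrelated demands, and Section 4 treats correlated demands. Section 5 gives two extensions, and Section 6 concludes. Complete proofs are in the Appendix.

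## 3. The Uncorrelated Problem

Let $\Sigma=\operatorname{diag}(w)$ with $w_i=\sigma_i^2>0$. Set $\nu=\max_i\sigma_i/m_i$ under $\mathcal F_{\ge0}$, and set $\nu=0$ under $\mathcal F$. Let $\bar\nu=\max(1,\nu)$.

### 3.1. A Variance-weighted Nested Structure

Let $K=\lceil\log_8n\rceil$, and let $\tau_k=8^{k-K}\Delta$ for $0\le k\le K$. We build partitions $\mathcal P_0,\dots,\mathcal P_K$ in which every zone has a distinguished location, its *hub*.

**Algorithm 1** Variance-weighted Clustering

1. Let $\mathcal P_0$ consist of the singletons, each being its own hub.
2. For $k=1,\dots,K$, repeat the following until every zone of $\mathcal P_{k-1}$ is assigned.
   - Choose an unassigned zone $Q\in\mathcal P_{k-1}$ with the largest variance $w(Q)$.
   - Form a zone of $\mathcal P_k$ from all unassigned zones whose hubs lie within $\tau_k$ of the hub of $Q$.
   - Call $Q$ the *core* of the new zone, which inherits the hub of $Q$.
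3. For $i\ne j$, set $\hat r_{ij}=\min(3\tau_k,\Delta)$, where $k$ is the first level at which $i$ and $j$ share a zone.

Since $\tau_K=\Delta$, the last partition has one zone. A zone of $\mathcal P_k$ lies within $\tau_1+\dots+\tau_k\le\frac87\tau_k$ of its hub, so $\hat r$ is a conservative ultrametric. It does not depend on $h$, $b$ or $m$.

For $k\in[K]$, let $\mathcal Q_k$ be the set of cores of the zones of $\mathcal P_k$. We also set $\mathcal Q_0=\mathcal P_0$, $\mathcal Q_{K+1}=\{[n]\}$ and $\tau_{K+1}=P$. Let $\mathcal Q$ be the union of these families, where a set occurring at several levels is counted once for each. Write $\tau_Q=\tau_k$ for $Q\in\mathcal Q_k$. Our inventory rule is

$$\hat y_i=m_i+\sigma_i^2\Bigg(\sum_{Q\in\mathcal Q:\ i\in Q,\ \tau_Q>h}\frac{\tau_Q}{h\,w(Q)}\Bigg)^{1/2}.\tag{5}$$

A single term spreads a Scarf-type safety stock $\sqrt{w(Q)\tau_Q/h}$ over $Q$ in proportion to variance. Each location combines its shares by taking the root of their sum of squares.

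### 3.2. The Performance Guarantee

**THEOREM 1.** *For uncorrelated demands, under either $\mathcal F$ or $\mathcal F_{\ge0}$, the structure $\hat r$ of Algorithm 1 and the inventory (5) satisfy*

$$\sup_f\mathbb E_f\,c_{\hat r}(D-\hat y)\ \lesssim\ \bar\nu\sqrt{\log n\cdot\log(2+\nu^2\log n)}\ \,V(r).$$

*In particular, $\Pi=O(\sqrt{\log n})$ under $\mathcal F$, and also under $\mathcal F_{\ge0}$ if $\nu=O(1/\sqrt{\log n})$. If $\nu=O(1)$, then $\Pi=O(\sqrt{\log n\log\log n})$.*

The proof compares both costs with two explicit quantities. Let $\rho_k=\sqrt{\tau_k\min(\tau_k,h)}$. For a nonempty set of levels $\mathcal K\subseteq[K+1]$, define

$$A=\sum_{k\in[K]:\,\tau_k\le h}\ \sum_{Q\in\mathcal Q_k}\tau_k\sqrt{w(Q)},\qquad B(\mathcal K)=\sum_iw_i\Bigg(\sum_{k\in\mathcal K}\ \sum_{Q\in\mathcal Q_k:\,i\in Q}\frac{\rho_k^2}{w(Q)}\Bigg)^{1/2},$$

and let $B=B([K+1])$. The quantity $A$ accounts for distances at which shipping is cheaper than holding stock. The quantity $B$ also covers the distances at which safety stock pays.

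**LEMMA 1.** $\sup_f\mathbb E_f\,c_{\hat r}(D-\hat y)\lesssim A+B$.

Only cores appear in this bound. If a zone has much more variance than its core, it consists of many small subzones, and their cost dominates its own. This is why the dimension of the metric plays no role.

**LEMMA 2.** *For every nonempty $\mathcal K\subseteq[K+1]$, we have $B(\mathcal K)\lesssim\bar\nu\sqrt{|\mathcal K|}\,V(r)$.*

**LEMMA 3.** $A\lesssim\bar\nu\sqrt K\,V(r)+\sqrt{\log(2+\nu^2K)}\,B$.

Since $K=O(\log n)$, the three lemmas give Theorem 1.

The square root has a simple source. The adversary can attack each of the $K$ distance scales with probability about $1/K$, so that the attacks seldom interfere. A variance constraint then permits shocks that are $\sqrt K$ times larger. The adversary thus collects a fraction $1/\sqrt K$ of the cost at every scale. Lemma 2 does this with surges at single locations. Lemma 3 does it by shifting demand between pairs of cores.

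### 3.3. The Planar Grid

**PROPOSITION 1.** *Consider the $N\times N$ grid with rectilinear distances and $n=N^2$. Let $\Sigma=I$, $m\ge\mathbf e$ and $h=b=N$. Under either ambiguity set, $\Pi\gtrsim\sqrt{\log n}$.*

For unrestricted uncorrelated demand, no network is therefore harder to nest than an evenly covered square, up to a constant factor.

## 4. The Role of Correlation

### 4.1. Unrestricted Demand

**THEOREM 2.** *Under $\mathcal F$, for every covariance matrix,*

$$\Pi\lesssim\log n+\sqrt{\log n\cdot\log(b/h)}.$$

*There are instances on a line with $b=h$ and $\Pi\ge\frac12\ln n$.*

We bound the adversary's effect on every tree using a short list of test distributions, which are rare, scaled normal shocks. The list does not depend on the tree, so a random tree is accurate for it. Inflating the safety stock offsets the loss from adding up the tests.

### 4.2. Nonnegative Demand

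The test distributions take negative values, and the next result shows that they cannot be replaced.

**THEOREM 3.** *Every instance satisfies $\Pi\le n-1$. Under $\mathcal F_{\ge0}$, for each $N\ge2$ there is an instance with $n=4N+8$ and $\Pi\ge N/4$. Its locations lie on a line, $b=h$, $\Sigma$ is positive definite, and all coefficients of variation are at most $\sqrt3$.*

Any conservative structure on the points $0,\dots,N$ charges at least $N$ for some pair of neighbors. We choose moments under which the adversary can shift demand across any one pair of neighbors, but not across many pairs at once. Low-volume locations enforce this restriction through products of demands that must vanish. A uniform shift modulo 3 hides the chosen pair from the first moments, and rare large shocks hide it from the second moments.

## 5. Extensions

### 5.1. A Limited Number of Levels

An $L$-level structure has $L$ partitions, the first being the singletons and the last the whole network. GSU study numerically how accuracy depends on $L$. The worst-case dependence is as follows.

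**PROPOSITION 2.** *For uncorrelated demands and $L\ge2$, under either ambiguity set, some conservative $L$-level structure satisfies $V(\hat r)\lesssim\bar\nu L\,n^{1/(2L-2)}V(r)$. For infinitely many $n$, there are uncorrelated instances with $\nu\le1$ in which every conservative $L$-level structure satisfies $V(\hat r)\gtrsim L^{-1}n^{1/(2L-2)}V(r)$.*

For bounded $\nu$, the familiar design with local, zonal and network fulfillment thus has a worst-case price of order $n^{1/4}$.

### 5.2. Common Demand Factors

Correlation that comes from a few shocks moving demands in the same direction costs little.

**PROPOSITION 3.** *Under $\mathcal F$, suppose that $\Sigma=\operatorname{diag}(w)+\sum_{l=1}^d\beta_l\beta_l^\top$, where $w>0$ and each vector $\beta_l$ is nonnegative. Then Algorithm 1, applied to $w$, gives $V(\hat r)\lesssim(\sqrt{\log n}+\sqrt d)\,V(r)$.*

The case $d=1$ includes a common pairwise correlation in $[0,1)$.

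## 6. Conclusion

The accuracy of a nested approximation depends on what is known about demand. With uncorrelated demands of bounded relative variability, a simple hierarchy does better than random tree approximations would suggest. With general covariance and nonnegative support, every conservative hierarchy can lose a factor linear in the number of locations.

Two gaps remain. We do not know whether the factor $\sqrt{\log\log n}$ in Theorem 1 is needed when $\nu$ is constant. We also do not know whether the dependence on $b/h$ in Theorem 2 is needed when this ratio is superpolynomial.

## References

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. *Combinatorica* 4(4):259–264.

Bartal Y (1998) On approximating arbitrary metrics by tree metrics. *Proc. 30th STOC*, 161–168.

Bobkov SG, Ledoux M (2021) A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31(6):2567–2584.

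Burer S (2009) On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Programming* 120(2):479–495.

Charikar MS (2002) Similarity estimation techniques from rounding algorithms. *Proc. 34th STOC*, 380–388.

Dudley RM (1969) The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40(1):40–50.

Eppen GD (1979) Effects of centralization on expected costs in a multi-location newsboy problem. *Management Sci.* 25(5):498–501.

Fafe S, Goyal V (2026) Multi-location newsvendor: An interpretable inventory policy. arXiv:2611.28596.

Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Sys. Sci.* 69(3):485–497.

Foussoul A, Goyal V (2024) Distributionally robust newsvendor on a metric. arXiv:2410.12134.

Govindarajan A, Sinha A, Uichanco J (2019) Distribution-free inventory risk pooling in a multi-location newsvendor. Ross School of Business Working Paper 1389. Journal version: *Management Sci.* (2021), doi:10.1287/mnsc.2020.3719.

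Krivine JL (1979) Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31(1):16–30.

Mettu RR, Plaxton CG (2003) The online median problem. *SIAM J. Comput.* 32(3):816–832.

Rabinovich Y, Raz R (1998) Lower bounds on the distortion of embedding finite metric spaces in graphs. *Discrete Comput. Geom.* 19(1):79–94.

Scarf H (1958) A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*, 201–209.

## Appendix A: Proofs

Throughout, $\xi=D-m$. In the uncorrelated case, the bound $\tau_0\le P/n$ and the Cauchy–Schwarz inequality give

$$\sqrt{h\tau_0}\sum_i\sigma_i\le\sqrt{hP\,w([n])}=B(\{K+1\})\le B.\tag{6}$$

### A.1. Proof of Lemma 1

**Step 1: Reduction to cores.** For any $z\ge0$, let $\psi(C)=w(C)/\big(z(C)+\sqrt{w(C)}\big)$. Consider a zone $C\in\mathcal P_k$, $k\geq1$, with core $Q$ and subzones $C'\in\mathcal P_{k-1}$. We claim that

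$$\psi(C)\le256\,\psi(Q)+\frac1{16}\sum_{C'}\psi(C').\tag{7}$$

If $w(Q)\ge w(C)/256$, the first term suffices. Otherwise every subzone has variance below $w(C)/256$, because $Q$ has the largest. Hence $T:=\sum_{C'}\sqrt{w(C')}\ge16\sqrt{w(C)}$. By Cauchy–Schwarz,

$$\sum_{C'}\psi(C')\ge\frac{T^2}{z(C)+T}\ge\frac{256\,w(C)}{z(C)+16\sqrt{w(C)}}\ge16\,\psi(C).$$

This proves (7). Let $\Psi_k=\tau_k\sum_{C\in\mathcal P_k}\psi(C)$. Then (7) gives $\Psi_k\le256\,\tau_k\sum_{Q\in\mathcal Q_k}\psi(Q)+\Psi_{k-1}/2$. Summing over $k$ yields $\sum_{k=0}^K\Psi_k\lesssim\sum_{Q\in\mathcal Q}\tau_Q\psi(Q)$.

In (3), level $k<K$ occupies an interval of length at most $3\tau_{k+1}=24\tau_k$. The zone $[n]$ occupies the remainder. By (4),

$$\sup_f\mathbb E_f\,c_{\hat r}(\xi-z)\lesssim h\,\mathbf e^\top z+\sum_{Q\in\mathcal Q}\tau_Q\psi(Q).\tag{8}$$

**Step 2: Evaluation of the rule.** Take $z=\hat y-m$. Then $z_i=w_iS_i/\sqrt h$, where $S_i^2=\sum_{Q\ni i,\,\tau_Q>h}\tau_Q/w(Q)$. Note that $S_i>0$, since $P>h$. Separating the level-0 term in $S_i$ and using (6) gives $h\,\mathbf e^\top z\le2B$.

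Cauchy–Schwarz gives $w(Q)^2\le\big(\sum_{i\in Q}w_iS_i\big)\big(\sum_{i\in Q}w_i/S_i\big)$. Since $\psi(Q)\le w(Q)/z(Q)$,

$$\sum_{\tau_Q>h}\tau_Q\psi(Q)\le\sqrt h\sum_{\tau_Q>h}\frac{\tau_Q}{w(Q)}\sum_{i\in Q}\frac{w_i}{S_i}=\sqrt h\sum_iw_iS_i=h\,\mathbf e^\top z.$$

For $\tau_Q\le h$, use $\psi(Q)\le\sqrt{w(Q)}$. Such terms contribute at most $B$ at level 0, by (6), and at most $A$ at the other levels. Substituting in (8) completes the proof. ∎

### A.2. Proof of Lemma 2

We first show how to turn an upper bound on covariance into a distribution with exactly the required moments.

**LEMMA 4.** *Let $\Sigma=\operatorname{diag}(w)$. Let $\zeta$ and $\lambda$ be jointly distributed, finitely valued random vectors with mean zero, such that $\lambda\in\Lambda_r$ and $\mathbb E\zeta\zeta^\top\preceq\Sigma$. Under $\mathcal F_{\ge0}$, suppose also that $\zeta\ge-\bar\nu m$. Then $V(r)\ge\mathbb E[\lambda^\top\zeta]/(4\bar\nu)$.*

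*Proof.* Let $M=\Sigma^{-1/2}\mathbb E[\zeta\zeta^\top]\Sigma^{-1/2}$, and let $H$ be its off-diagonal part. Since $0\preceq M\preceq I$, the spectral norm of $H$ is at most 1. This norm is submultiplicative for entrywise products. The matrix with entries $\sin(\pi H_{ij}/4)$ therefore has norm at most $\sinh(\pi/4)<1$, and subtracting it from $I$ gives a correlation matrix.

Let $\epsilon$ be the sign vector of a centered normal vector with this correlation matrix. The arcsine formula gives, for $i\ne j$,

$$\mathbb E\,\epsilon_i\epsilon_j=\tfrac2\pi\arcsin\big(-\sin(\pi H_{ij}/4)\big)=-H_{ij}/2.$$

Define $\xi$ as the following mixture.

- With probability $1/4$, let $\xi=\zeta/\bar\nu$.
- With probability $1/2$, let $\xi_i=\sigma_i\epsilon_i/\bar\nu$ for all $i$.
- With probability $1/4$, let the $\xi_i$ be independent two-point variables with mean zero and variance $w_i\big(4-(M_{ii}+2)/\bar\nu^2\big)$. Under $\mathcal F_{\ge0}$, take their lower values to be $-m_i$.

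The mixture has mean zero and covariance $\Sigma$. Under $\mathcal F_{\ge0}$ it also satisfies $\xi\ge-m$. For every $y$, the nonnegativity of $c_r$ and (2) give

$$\mathbb E\,c_r(\xi+m-y)\ge\tfrac14\,\mathbb E\big[\lambda^\top(\zeta/\bar\nu+m-y)\big]=\mathbb E[\lambda^\top\zeta]/(4\bar\nu).\qquad∎$$

For a core $Q\in\mathcal Q_k$ with $k\in[K]$ and hub $a$, define $g_Q(j)=(\tau_k/2-r_{aj})^+$. At level $K+1$, let $g_{[n]}\equiv P/2$. These functions are 1-Lipschitz and take values in $[0,\tau_Q/2]$. A core lies within $\tau_k/7$ of its hub, so

$$g_Q\ge\tau_Q/3\quad\text{on }Q.\tag{9}$$

Hubs of distinct zones in $\mathcal P_k$ are more than $\tau_k$ apart. The functions of any one level therefore have disjoint supports.

We now prove Lemma 2. For each $Q$ at a level in $\mathcal K$ and each $i\in Q$, take independent Bernoulli variables $X_{Qi}$ with means

$$q_{Qi}=\frac{\min(1,h/\tau_Q)}{2|\mathcal K|}\cdot\frac{w_i}{w(Q)}.$$

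Let $G_j=\max_{Q,i}X_{Qi}\,g_Q(j)$. By the disjointness of supports, every $j$ satisfies

$$\sum_{(Q,i):\,g_Q(j)>0}q_{Qi}\le\tfrac12,\qquad\mathbb EG_j\le h/4.\tag{10}$$

Both $G$ and $\mathbb EG$ are 1-Lipschitz, and $0\le G\le P/2\le b$. Hence $\lambda=(G-\mathbb EG)/2$ lies in $\Lambda_r$.

Let $v_i=\sum_{Q\ni i}\tau_Q^2q_{Qi}$, and define

$$\zeta_i=\frac{\sigma_i}{\sqrt{v_i}}\sum_{Q\ni i}\tau_Q(X_{Qi}-q_{Qi}),$$

with $\zeta_i=0$ if $v_i=0$. These coordinates are independent and centered, and their variances are at most $w_i$. Cauchy–Schwarz and (10) give $\sum_{Q\ni i}\tau_Qq_{Qi}\le\sqrt{v_i}$, so $\zeta_i\ge-\sigma_i$. Lemma 4 therefore applies.

The covariance of $G_i$ and $X_{Qi}$ equals $q_{Qi}(1-q_{Qi})$ times the expected increase in $G_i$ when $X_{Qi}$ is switched from 0 to 1. This increase is never negative. It equals $g_Q(i)$ when all other variables affecting $G_i$ are zero. By (10), all variables affecting $G_i$, including $X_{Qi}$, are zero with probability at least $1/2$. With (9), the covariance is thus at least $q_{Qi}\tau_Q/6$. Consequently,

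$$\mathbb E[\lambda^\top\zeta]\ge\frac1{12}\sum_i\sigma_i\sqrt{v_i}=\frac{B(\mathcal K)}{12\sqrt{2|\mathcal K|}}.\qquad∎$$

### A.3. Proof of Lemma 3

We consider only the cores that appear in $A$. For each, let $Q^\circ=\{i\in Q:\nu^2Kw_i\le w(Q)\}$. Call $Q$ *diffuse* if $w(Q^\circ)\ge w(Q)/2$, and *concentrated* otherwise.

**Step 1: Concentrated cores.** Their contribution to $A$ is at most

$$2\sum_iw_i\sum_{Q:\,i\in Q\setminus Q^\circ}\frac{\tau_Q}{\sqrt{w(Q)}}.$$

Fix $i$. The inner sum has at most one core per level, and each satisfies $w_i\le w(Q)<\nu^2Kw_i$. Grouping by $\lfloor\log_2(w(Q)/w_i)\rfloor$ gives $O(\log(2+\nu^2K))$ classes. The scales $\tau_k$ grow by a factor 8, so the terms of a class sum to at most twice its term of highest level. Apply Cauchy–Schwarz across classes, and recall that $\rho_k=\tau_k$ when $\tau_k\le h$. The contribution is then $O\big(\sqrt{\log(2+\nu^2K)}\big)B$.

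**Step 2: Pairing the diffuse cores.** Let $a_Q=\tau_Q\sqrt{w(Q^\circ)}$, and let $A'$ be the sum of $a_Q$ over diffuse cores. These cores contribute at most $\sqrt2A'$ to $A$.

If a core $R$ has a higher level than $Q$, then either the two are disjoint or $Q\subseteq R$. In the latter case $Q^\circ\subseteq R^\circ$. Define the *parent* of a diffuse core to be the lowest diffuse core of higher level that contains it, if there is one. Group together the diffuse cores with the same level and the same parent. At each level, those without a parent form one group.

Order each group as $Q_1,Q_2,\dots$ by decreasing $w(Q^\circ)$, and form the pairs $(Q_1,Q_2),(Q_3,Q_4),\dots$. Call the second member of each pair *junior*, and let $A''$ be the sum of $a_Q$ over junior cores. The total of a group is at most $a_{Q_1}$ plus twice the total of its junior members.

The first members of the groups with parent $R$ contribute at most $\sum_{k:\tau_k<\tau_R}\tau_k\sqrt{w(R^\circ)}\le a_R/7$. The first members of the groups without a parent contribute at most $\frac87h\sqrt{w([n])}\le B$, by (6) and $P\ge2h$. Hence $A'\le A'/7+B+2A''$. It remains to show that $A''\lesssim\bar\nu\sqrt K\,V(r)$.

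**Step 3: Orthogonal demand shifts.** For a junior core $Q$ with partner $R$, define the vector $x^Q$ by

$$x^Q_i=w_i\sqrt{w(Q^\circ)/2}\,\left(\frac{\mathbb 1\{i\in Q^\circ\}}{w(Q^\circ)}-\frac{\mathbb 1\{i\in R^\circ\}}{w(R^\circ)}\right).$$

Its entries sum to zero, and $\sum_i(x_i^Q)^2/w_i\le1$.

These vectors are orthogonal in the inner product $\sum_ix_ix'_i/w_i$. At a common level, their supports are disjoint. If $Q'$ is a junior core of higher level, then $x_i^{Q'}/w_i$ is constant on $Q^\circ\cup R^\circ$, because $Q$ and $R$ lie in the same higher diffuse cores. It follows that $\sum_Qx^Q(x^Q)^\top\preceq\Sigma$.

Choose a level uniformly from $[K]$, and take independent uniform signs $\epsilon_Q$. Summing over the junior cores of the chosen level, set

$$\zeta=\sqrt K\sum_Q\epsilon_Qx^Q,\qquad\lambda=\sum_Q\epsilon_Qg_Q.$$

Both vectors are centered, and $\mathbb E\zeta\zeta^\top\preceq\Sigma$. Under $\mathcal F_{\ge0}$, if $i\in R^\circ$ for either member $R$ of a pair at the chosen level, then

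$$|\zeta_i|\le\frac{\sqrt K\,w_i}{\sqrt{2w(R^\circ)}}\le\frac{\sqrt K\,w_i}{\sqrt{w(R)}}\le\frac{\sigma_i}{\nu}\le m_i.$$

All other coordinates are zero.

Next, $|\lambda_i|\le h/2$. If $g_Q(i)>0$ and $g_{Q'}(j)>0$ for distinct cores of one level, the separation of their hubs gives $g_Q(i)+g_{Q'}(j)\le r_{ij}$. Hence $\lambda$ is 1-Lipschitz and lies in $\Lambda_r$.

Finally, $g_Q$ vanishes on the partner of $Q$. By (9),

$$\mathbb E[\lambda^\top\zeta]=\frac1{\sqrt K}\sum_{Q\text{ junior}}g_Q^\top x^Q\ge\frac{A''}{3\sqrt{2K}}.$$

Lemma 4 completes the proof. ∎

### A.4. Proof of Proposition 1

When $b=h$, Equation (3) becomes

$$c_{\hat r}(x)=\frac12\int_0^P\sum_{C\in\mathcal Z_t}|x(C)|\,dt.\tag{11}$$

If also $\Sigma=I$ and $m\ge\mathbf e$, the adversary may take $\xi$ to consist of independent uniform signs. For any real $a$, symmetry and Khintchine's inequality give $\mathbb E|\xi(C)-a|\ge\mathbb E|\xi(C)|\ge\sqrt{|C|/3}$. Writing $C_t(i)$ for the zone of $\mathcal Z_t$ containing $i$, we obtain

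$$V(\hat r)\gtrsim\sum_i\int_0^P\frac{dt}{\sqrt{|C_t(i)|}}.\tag{12}$$

On the grid, a conservative structure has $|C_t(i)|\le(t+1)^2$. Hence $V(\hat r)\gtrsim n\log n$.

Let $\mathcal L$ be the Laplacian of the grid graph and $\mathcal L^\dagger$ its pseudoinverse. The eigenvalues of $\mathcal L$ are

$$4\sin^2\frac{\pi j}{2N}+4\sin^2\frac{\pi k}{2N}\ge\frac{4(j^2+k^2)}{n},\qquad0\le j,k<N,$$

so $\operatorname{tr}\mathcal L^\dagger\lesssim n\log n$. Every $\lambda\in\Lambda_r$ satisfies $\lambda^\top\mathcal L\lambda\le2n$. Splitting off the constant component of $\lambda$ in (2) gives

$$c_r(\xi)\le N|\mathbf e^\top\xi|+\sqrt{2n\,\xi^\top\mathcal L^\dagger\xi}.$$

Stocking $y=m$ therefore yields $V(r)\le N\sqrt n+\sqrt{2n\operatorname{tr}\mathcal L^\dagger}\lesssim n\sqrt{\log n}$. ∎

### A.5. Proof of Theorem 2

We use the theorem of Fakcharoenphol et al. (2004): every $n$-point metric $r$ admits a random ultrametric $\hat r\ge r$ with $\mathbb E\hat r_{ij}\le\alpha r_{ij}$ for all $i,j$, where $1\le\alpha\lesssim\log n$. Truncating at $P$ makes $\hat r$ conservative.

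Let $\Phi_r(x)=c_r(x)+h\,\mathbf e^\top x$. This is the minimum of $P\,\mathbf e^\top v+\sum r_{ij}t_{ij}$ over the plans in (1). Reusing an optimal plan shows that, for every $x$,

$$\mathbb E_{\hat r}\,\Phi_{\hat r}(x)\le\alpha\,\Phi_r(x).\tag{13}$$

**Step 1: Nonnegative safety stock.** Fix $y$, and let $J=\sup_f\mathbb E_f\,c_r(D-y)$. Jensen's inequality gives $c_r(m-y)\le J$. Let $(u,v,t)$ be optimal in (1) for $m-y$, and set $z=u$. Then $z\geq0$ and $h\,\mathbf e^\top z\le J$.

The vector $y-m-z$ has a feasible plan with leftover $v$ and with the shipments $t$ reversed. Since $h\le b$, this plan costs at most $J$. Subadditivity gives, for every $f\in\mathcal F$,

$$\mathbb E_f\,\Phi_r(\xi-z)\le\mathbb E_f\,c_r(\xi-z)\le2J.\tag{14}$$

**Step 2: Test distributions.** Let $H=\lceil\log_4(P/h)\rceil\ge1$, and let $\sigma_C$ be the standard deviation of $\xi(C)$. For $0\le j\le H$, define

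$$R_j=\int_0^P\sum_{C\in\mathcal Z_t:\ z(C)\le2^j\sigma_C}2^{-j}\sigma_C\,dt.$$

Let $\xi^j$ be a normal vector with mean zero and covariance $4^j\Sigma$ with probability $4^{-j}$, and let it be zero otherwise. The law of $m+\xi^j$ belongs to $\mathcal F$. If $z(C)\le2^j\sigma_C$, then

$$\mathbb E\big(\xi^j(C)-z(C)\big)^+\ge2^{-j}\sigma_C\,\mathbb E(\gamma-1)^+,$$

where $\gamma$ is standard normal. By (3), $R_j\lesssim\mathbb E\,\Phi_{\hat r}(\xi^j-z)$ for each $\hat r$. Then (13) and (14) give $\mathbb E_{\hat r}R_j\lesssim\alpha J$.

**Step 3: Inflation.** Stock $m+\theta z$, where $\theta=\sqrt{\alpha H}\ge1$. For every $f\in\mathcal F$, inequality (4) bounds $\mathbb E_f(\xi(C)-\theta z(C))^+$ by

- $\sigma_C$, if $z(C)\le\sigma_C$;
- $2^{-j}\sigma_C/\theta$, if $2^{j-1}\sigma_C<z(C)\le2^j\sigma_C$ for some $j\in[H]$;
- $4^{-H}z(C)\le hz(C)/P$, if $z(C)>2^H\sigma_C$.

Therefore

$$V(\hat r)\le(\theta+1)h\,\mathbf e^\top z+R_0+\frac1\theta\sum_{j=1}^HR_j.$$

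The expectation of the right side is $O(\alpha+\sqrt{\alpha H})J$, and some realization of $\hat r$ does at least as well. Choosing $y$ with $J\le2V(r)$ proves the upper bound.

**Step 4: The lower bound.** Take locations $0,\dots,N$ on a line, with $n=N+1$ and $h=b=N$. Let $\Sigma$ be the covariance of $\sum_{k=1}^N\epsilon_k(\delta_k-\delta_{k-1})$, where the $\epsilon_k$ are independent uniform signs.

Under any $f\in\mathcal F$, we have $\mathbf e^\top\xi=0$ almost surely, and each $\xi(\{k,\dots,N\})$ with $k\in[N]$ has variance 1. Shipping these amounts between neighbors shows that $V(r)\le N$.

For a conservative $\hat r$ and $t<N$, the partition $\mathcal Z_t$ has at least $n/(t+1)$ zones, all of them proper subsets. Under the sign distribution, each $\xi(C)$ is a nonempty sum of independent signs. Conditioning on all but one gives $\mathbb E|\xi(C)-a|\ge1$ for every $a$. By (11), $V(\hat r)\ge\frac12n\ln n$. ∎

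### A.6. Proof of Theorem 3

For the upper bound, let $u_{ij}$ be the minimum, over paths from $i$ to $j$, of the longest step. This is an ultrametric with $u\le r\le(n-1)u$. Hence $\hat r=\min(P,(n-1)u)$ is conservative, and $c_{\hat r}\le(n-1)c_r$ by (1). We turn to the lower bound.

**Step 1: The instance.** Let $h=b=N$. Place *main* locations at $0,1,\dots,N$. Place $3N+7$ *minor* locations at distinct noninteger points of $[0,N]$. For a small $\varepsilon>0$, their demands are denoted by

$$\varepsilon X_{ja}\quad(0\le j\le N,\ a\in\mathbb Z_3),\qquad\varepsilon M_a\quad(a\in\mathbb Z_3),\qquad\varepsilon Y.$$

The vector of main demands is

$$N\mathbf e+\sum_{k=1}^N(X_{k,0}-X_{k-1,0})(\delta_k-\delta_{k-1}).\tag{15}$$

There are two kinds of scenario, in which all unlisted variables are zero.

- In *idle*$(a)$, we have $M_a=1$, and $X_{ja}=N$ for all $j$.
- In *active*$(a,k,t)$, we have $Y=1$, $X_{ja}=t$ for $j<k$, and $X_{j,a+1}=t$ for $j\ge k$.

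For $k\in[N]$, define a distribution $f_k$. Draw $a$ uniformly from $\mathbb Z_3$, and independently choose

- idle$(a)$ with probability $3/4$;
- active$(a,k,1)$ with probability $1/8$;
- active$(a,l,N)$ with probability $1/(8N^2)$, for each $l\in[N]\setminus\{k\}$;
- active$(a,k,0)$ with the remaining probability.

All the $f_k$ have the same first and second moments. Indeed, the idle part and the event $Y=1$ have fixed probabilities. Since $a$ is uniform, the active part contributes $\mu/3$ to both $\mathbb EX_{ja}$ and $\mathbb E[YX_{ja}]$, where

$$\mu=\frac18+\frac{N-1}{8N}\le\frac14.$$

Its contribution to a product of two $X$ variables is determined by the expectation of $t^2$ over the scenarios with each break position $l$. This equals $1/8$ for every $l$, including $l=k$. The main demands are affine in $X$. Let $(m,\Sigma)$ be the common mean and covariance.

Each main demand lies in $[0,2N]$ and has mean $N$. Each minor demand lies in some interval $[0,U]$ and has mean at least $U/4$. Thus all demands are nonnegative, with coefficients of variation at most $\sqrt3$.

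**Step 2: The true cost.** Take any $f\in\mathcal F_{\ge0}$, and read $X$, $M$ and $Y$ from its minor demands. Consider a polynomial of degree at most two that is nonnegative on the orthant and vanishes under $f_1$. It has mean zero under $f$, so it vanishes almost surely.

Applied to squares of affine functions, this shows that (15) holds, that $Y+\sum_aM_a=1$, and that $T=\sum_aX_{ja}$ does not depend on $j$. Applied to products, it gives

$$X_{ja}X_{ja'}=M_aX_{ja'}=0\quad(a\ne a'),\qquad X_{ia}X_{j,a+2}=0\quad(i<j).$$

Suppose that $T>0$. Then each $j$ has a unique state $a_j$ with $X_{j,a_j}=T$, and $a_j-a_i\in\{0,1\}$ modulo 3 whenever $i<j$. Each change of state adds 1, so a second change would create the forbidden difference 2. The state therefore changes at most once. If it does change, all $M_a$ vanish, and so $Y=1$. In every case,

$$\sum_{k=1}^N|X_{k,0}-X_{k-1,0}|\le TY.$$

The expectation of $TY$ is fixed by the moments and equals $\mu$. Stock $y=m$, ship between neighboring main locations as indicated by (15), and pay overage or underage at the minor locations. This gives $V(r)\le\frac14+O_N(\varepsilon)$, where the implied constant depends only on $N$.

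**Step 3: The nested cost.** A conservative ultrametric has $\hat r_{0N}\ge N$. Hence $\hat r_{k-1,k}\ge N$ for some $k$. Under $f_k$, let $D'$ and $D''$ be the demands in active$(2,k,1)$ and active$(0,k,1)$. Each has probability $1/24$, and their main parts differ by $2(\delta_k-\delta_{k-1})$.

The vector with entries $\lambda_i=\min(\hat r_{k-1,i},N)$ and its negative both lie in $\Lambda_{\hat r}$. For every $y$, therefore,

$$c_{\hat r}(D'-y)+c_{\hat r}(D''-y)\ge\lambda^\top(D'-D'')\ge2N-O_N(\varepsilon).$$

Thus $V(\hat r)\ge N/12-O_N(\varepsilon)$, uniformly in $\hat r$. The ratio of this bound to that of Step 2 tends to $N/3$ as $\varepsilon\to0$. Fix $\varepsilon$ so that it exceeds $N/4$.

**Step 4: Positive definiteness.** Let $f_0$ have independent coordinates, uniform on $\{0,2m_i\}$. Replace each $f_k$ by $(1-\eta)f_k+\eta f_0$, where $\eta>0$. The common covariance becomes positive definite, and the bound on the coefficients of variation is preserved. The bound of Step 3 loses only a factor $1-\eta$.

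Consider any sequence of distributions that are feasible for the perturbed moments, with $\eta\to0$. Their second moments are bounded. A subsequence therefore converges weakly, and the means and the expected costs at $y=m$ converge along it. By Fatou's lemma, each nonnegative quadratic has expectation under the limit at most its expectation under $f_1$. Step 2 used only these inequalities and the mean, so its bound holds for the limit. Hence $\Pi\ge N/4$ for all sufficiently small $\eta$. ∎

### A.7. Proof of Proposition 2

Let $\ell=L-1$.

**Upper bound.** Let $T_k=\sum_{C\in\mathcal P_k}\sqrt{w(C)}$. Inequality (7) with $z=0$, together with $\rho_k\le8\rho_{k-1}$, gives

$$\rho_kT_k\le256\,B(\{k\})+\tfrac12\rho_{k-1}T_{k-1},\qquad k\in[K].$$

By (6) and Lemma 2, it follows that $\rho_kT_k\lesssim\bar\nu V(r)$ for $0\le k\le K$.

Let $q=n^{1/(2\ell)}$ and $k_0=0$. For $j\in[\ell]$, let $k_j$ be the first level with $\rho_{k_j}\ge\rho_Kq^{j-\ell}$. Since $\rho_0\le\rho_K/\sqrt n$, we have $k_j\ge1$, and hence $\rho_{k_j}\le8\rho_Kq^{j-\ell}$. Also $k_\ell=K$. Retain only the partitions $\mathcal P_{k_0},\dots,\mathcal P_{k_\ell}$ in Step 3 of Algorithm 1. The result is a conservative structure with at most $L$ levels.

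Suppose that a zone $C$ occupies an interval of length $\eta$ in (3). If $\eta>h$, add $\sqrt{\eta w(C)/h}$ units of safety stock anywhere in $C$. Otherwise add none. By (4), the holding cost of this stock plus the zone's term in (3) is $O\big(\sqrt{\eta\min(\eta,h)w(C)}\big)$. Therefore

$$V(\hat r)\lesssim\sqrt{hP\,w([n])}+\sum_{j=0}^{\ell-1}\rho_{k_{j+1}}T_{k_j}.$$

For $j\ge1$, the summand is at most $8q\rho_{k_j}T_{k_j}$. For $j=0$, it is at most $8q\rho_K\sqrt{w([n])}\le8qB(\{K+1\})$. Every term is thus $O(\bar\nu q)V(r)$.

**Lower bound.** Let $n=2M^{2\ell}$ for an integer $M\ge2$. For $0\le j\le\ell$, divide $[n]$ into consecutive blocks of size $M^{2j}$, called blocks of rank $j$. Two distinct locations are at distance $M^j$, where $j$ is the largest rank that separates them. Take $\Sigma=I$, $m=\mathbf e$ and $h=b=M^\ell$.

This metric is an ultrametric. At $y=m$, each rank contributes $O(n)$ to the expectation of (11), as does the whole network. Hence $V(r)\lesssim Ln$.

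Now take a conservative $L$-level structure and fix $i$. The zone $C_t(i)$ changes at no more than $\ell$ values of $t$, and one of them is at least $M^\ell$. So one of the $\ell$ intervals $[0,M),[M,M^2),\dots,[M^{\ell-1},M^\ell)$ contains no change. If its right endpoint is $M^{j+1}$, then $|C_t(i)|\le M^{2j}$ for all $t<M^{j+1}$. Location $i$ therefore contributes at least $M$ to (12), and $V(\hat r)\gtrsim nM$. ∎

### A.8. Proof of Proposition 3

Let $\beta=\sum_l\beta_l$, and stock $\hat y+\sqrt{P/h}\,\beta$, where $\hat y$ is computed from $w$. The standard deviation of $\xi(C)$ is at most $\sqrt{w(C)}+\beta(C)$. The middle expression in (4) is nondecreasing in $\sigma$ and subadditive in $(\sigma,z)$. The upper bound obtained in Appendix A.1 therefore increases by at most $2\sqrt{hP}\,\mathbf e^\top\beta$.

Adding independent centered noise cannot reduce an expected convex cost. So $V(r)$ is at least its value for the covariance $\operatorname{diag}(w)$, and Lemmas 2 and 3 give $A+B\lesssim\sqrt{\log n}\,V(r)$.

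Finally, (2) gives $c_r(x)\ge\max(b\,\mathbf e^\top x,-h\,\mathbf e^\top x)$. Any law of total demand with the correct mean and variance extends to a member of $\mathcal F$, by linear regression on the total with an independent normal residual. Scarf's single-location minmax cost is therefore a lower bound:

$$V(r)\ge\sqrt{bh\,\mathbf e^\top\Sigma\,\mathbf e}\ge\sqrt{bh/d}\ \,\mathbf e^\top\beta.$$

Since $P\le2b$, the additional cost is $O(\sqrt d)\,V(r)$. ∎
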